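# A Turán-Type Theorem for Mergings among Many Groups of Menger's Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M(c_1,\dots,c_l)$ be the worst-case number of unavoidable mergings among $l$ groups of Menger's paths, of sizes $c_1,\dots,c_l$, in an acyclic network with distinct sources and distinct sinks. Xu, Shang and Han proved that $\mathcal M(1,\dots,1)=\lfloor l^2/4\rfloor$, a form of Turán's theorem. Their argument fails once a group has two paths, because three paths can then merge pairwise. We ask whether Turán's theorem still governs $\mathcal M$ when there are many groups. We prove that $\mathcal M(2,\dots,2)=5\lfloor l^2/4\rfloor$ for all sufficiently large $l$, and we determine $\mathcal M$ asymptotically whenever all min-cuts are at most two. For arbitrary bounded min-cuts, we prove a sharp asymptotic bound for non-reroutable graphs in which each edge carries a vanishing fraction of the paths. We also determine $\mathcal M(1,\dots,1,n)$ up to $O(n^2)$.

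## 1. Introduction and Notations

Let $G$ be an acyclic directed graph with distinct sources $S_1,\dots,S_l$ and distinct sinks $R_1,\dots,R_l$. We call each pair $(S_i,R_i)$ a *session*. If its min-cut is $c_i$, any $c_i$ edge-disjoint paths from $S_i$ to $R_i$ form a *group of Menger's paths*. Two paths *merge* at an edge if both contain it and they arrive at it along different edges. Mergings at the same edge are counted once.

Write $M(G)$ for the least number of mergings over all choices of one group per session, and $\mathcal M(c_1,\dots,c_l)$ for the largest $M(G)$ with the given min-cuts. The graph is *non-reroutable* if each session has only one group of Menger's paths. We abbreviate $k$ copies of $c$ by $c^{[k]}$.

A merging is a place where two flows compete for an edge, so the number of mergings measures how much encoding a network may require [8, 10]. Han [6, Theorem 2.1 and Proposition 2.12] proved that $\mathcal M$ is finite and that, for every $s$,

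$$
\sum_{i\le s<j}\mathcal M(c_i,c_j)\ \le\ \mathcal M(c_1,\dots,c_l)\ \le\ \sum_{i<j}\mathcal M(c_i,c_j). \tag{1}
$$

For two sessions it is known that $\mathcal M(1,n)=n$, $\mathcal M(2,n)=3n-1$ and $\mathcal M(3,3)=13$ [6, 10]. For many sessions with equal min-cuts, the two sides of (1) differ by a factor of about two.

Xu, Shang and Han [10] closed this gap for unit min-cuts, showing that $\mathcal M(1^{[k]})=\lfloor k^2/4\rfloor$. If three paths merge pairwise at three different places, one of them can be rerouted along the other two, and so Turán's theorem applies. (Such detours are called bridges in [2].) A larger group, however, can block the detour with another of its paths. Indeed, [10] proves that $\mathcal M(1^{[k]},2)=\lfloor k^2/4\rfloor+k+2$ for $k>6$, and that $\mathcal M(1^{[k]},n)=\lfloor k^2/4\rfloor+nk$ for $n\ge(3k-1)/4$. It also reports the computed value $\mathcal M(2,2,2)=11$, where the left side of (1) is at most $10$.

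We ask whether blocking still helps when the number of sessions is large. We prove the following.

- $\mathcal M(2^{[k]})=5\lfloor k^2/4\rfloor$ for all sufficiently large $k$ (Theorem 3.1).
- The lower bound in (1), for the best division of the sessions, is asymptotically exact when all min-cuts are at most two (Theorem 4.1).
- Let $\rho_c=\max_{m,n\le c}\mathcal M(m,n)/(mn)$. A non-reroutable graph with min-cuts at most $c$, with $C$ paths in total and $o(C)$ paths on each edge, has at most $(\rho_c/4+o(1))C^2$ mergings. The constant is best possible for every $c$ (Theorem 4.2).
- $\mathcal M(1^{[k]},n)=k^2/4+nk/2+\Theta(n^2)$ for all $k\ge n\ge2$ (Theorem 4.5).

The idea is that a bounded group can block many detours only if they are funneled through a common edge. We show that such funnels cannot be formed when the min-cuts are at most two. They can be formed with min-cut three (Example 4.4), and we do not know whether Theorem 4.2 holds without its hypothesis on edges.

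We use the following standard facts about graphs on $N$ vertices, with $t$ fixed.

- A $K_{t,t,t}$-free graph has at most $N^2/4+o(N^2)$ edges [4]. If it has at least $N^2/4-o(N^2)$ edges, it differs from a balanced complete bipartite graph in $o(N^2)$ edges [9].
- For large $N$, a graph with at least $(1/4+\varepsilon)N^2$ edges contains at least $\gamma N^{3t}$ copies of $K_{t,t,t}$, where $\gamma=\gamma(\varepsilon,t)>0$ [3].
- A $K_{t,t}$-free graph has $o(N^2)$ edges [7].
- A triangle-free graph of minimum degree greater than $2N/5$ is bipartite [1].

Fix a topological order $\prec$ on the vertices. If $u\prec v$, we say $u$ is *earlier* than $v$. We write $u\leadsto v$ if there is a directed path, possibly trivial, from $u$ to $v$. The subpath of $p$ from $u$ to $v$ is $p[u,v]$, and $\circ$ denotes concatenation.

## 2. Forced Mergings and Related Sequences

### 2.1 Forced mergings

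An edge is *essential* for a session $a$ if it lies in every group of Menger's paths of $a$. A vertex of out-degree one is a *forced merging* of sessions $a,b$ if it is entered by an edge essential for $a$ and by a different edge essential for $b$. Any two groups for $a$ and $b$ merge at the edge leaving this vertex. Hence

$$
a\text{ and }b\text{ have at most }\mathcal M(c_a,c_b)\text{ forced mergings}. \tag{2}
$$

We call a graph *trimmed* if

- its sources have no incoming edges and its sinks have no outgoing edges;
- every other vertex, called *inner*, has in-degree one or out-degree one;
- every edge is essential for some session.

In a trimmed graph, the paths of one group share no inner vertex. For any choice of groups, the mergings correspond to the inner vertices of in-degree at least two.

**Lemma 2.1.** *For every $G$ there is a trimmed graph $G'$ with the same min-cuts and at least $M(G)$ mergings. If $G$ is non-reroutable with at most $\mu$ paths on each edge, then $G'$ can be taken non-reroutable with at most $\mu$ sessions through each vertex.*

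*Proof.* Choose groups in $G$. Replace each edge $e$ by an edge $e^-\to e^+$, and add $e^+\to f^-$ whenever $f$ follows $e$ on a chosen path. Give each session a new source joined to the first edges of its paths, and a new sink joined from the last edges.

The min-cuts are unchanged. Different groups in the new graph project to different groups in $G$, and every merging of the projections comes from a merging in the new graph. Now delete edges for as long as the min-cuts are preserved, and discard isolated vertices. The result is $G'$. ∎

From now on the graph is trimmed, and one group is fixed for each session. Every merging is a forced merging of some pair of distinct sessions. We assign it to one such pair, which *owns* it. Let $w(a,b)$ be the number of mergings owned by $\{a,b\}$.

Let $v$ be a forced merging of $a$ and $b$. The edge on which $a$ enters $v$ is essential, so it belongs to a minimum cut of $a$. Fix such a cut and let $L_a(v)$ be its source side. We refer to $L_a(v)$ itself as a *cut*, and to the $c_a$ edges leaving it as its *exit edges*. Each path of $a$ contains exactly one exit edge. The vertices of the path before that edge lie in $L_a(v)$, and those after it do not.

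### 2.2 Clusters

We work in two settings. In each, a pair $\{a,b\}$ receives boundedly many *marks*, which are vertices common to a path of $a$ and a path of $b$. The marks are divided into *clusters*.

**Setting I: all min-cuts are at most two.** Call $\{a,b\}$ *tied* if it owns two mergings $v\prec v'$ that lie on the same path $p$ of $a$ and the same path $q$ of $b$. If the pair is not tied, its marks are the mergings it owns, and each is a cluster by itself.

If the pair is tied, fix such $v,v'$. The path $q[v,v']$ leaves $L_a(v')$ without using the edge on which $p$ enters $v'$. So $a$ has a second path, and the exit edge on that path lies on $q[v,v']$. Likewise $b$ has a second path, and the second exit edge of $L_b(v')$ lies on $p[v,v']$. The starting points of these two edges are the *auxiliary* marks. Together with $v,v'$ they form the only cluster of the pair. Thus:

**(T)** All marks of a tied pair, and all exit edges of $L_a(v')$ and $L_b(v')$, lie on $p[v,v']$ or $q[v,v']$. Each of the four paths contains a mark.

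**Setting II: the graph is non-reroutable and all min-cuts are at most $c$.** The marks of $\{a,b\}$ are all vertices that $a$ and $b$ enter along different edges. They are forced mergings. Call a partition of the marks *admissible* if

1. on each path of $a$ or $b$, the marks of any one part are consecutive;
2. no path of $a$ and path of $b$ both meet the same two parts.

The partition with one part is admissible, and so is the common refinement of two admissible partitions. The clusters are the parts of the finest admissible partition.

In both settings, marks that are not auxiliary are called *proper*. The definitions give:

**(C)** If a cluster meets a path $p$ of $a$, then it contains a mark $u$ on $p$ and a proper mark $v$ such that $L_a(v)$ contains every vertex of $p$ earlier than $u$ and none later than $u$.

Let $\Gamma$ be the graph whose vertices are the Menger's paths, where a path of $a$ and a path of $b$ are adjacent if they meet a common cluster of $\{a,b\}$. In Setting I, let $T$ be the graph of tied pairs of sessions. We write $e(\cdot)$ for the number of edges.

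**Lemma 2.2.** *The number of mergings is at most $e(\Gamma)+e(T)$ in Setting I, and at most $\rho_c\,e(\Gamma)$ in Setting II. Both bounds hold for each pair of sessions separately.*

*Proof.* In Setting I, an untied pair owns one merging for each edge it contributes to $\Gamma$. A tied pair contributes four edges and, by (2), owns at most five mergings.

In Setting II, let a cluster $K$ meet $m$ paths of $a$ and $n$ paths of $b$. From each of these paths keep the portion from its first mark in $K$ to the end of the shared subpath that starts at its last mark in $K$. Attach new sources and sinks to these portions.

By condition 1, every kept edge that belongs to $a$ lies in a kept portion of $a$, and likewise for $b$. A rerouting of the small graph could therefore be spliced into the original graph. So the small graph is non-reroutable, and $|K|\le\mathcal M(m,n)\le\rho_c\,mn$. By condition 2, different clusters contribute disjoint sets of edges to $\Gamma$. ∎

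### 2.3 Homogeneous sequences

The *cuts of a pair* $\{a,b\}$ are the sets $L_a(v)$ and $L_b(v)$ for its proper marks $v$. Its *named vertices* are its marks and the endpoints of the exit edges of its cuts. Every session other than $a,b$ is *foreign* to these cuts. Number the paths of each session, and the named vertices and cuts of each pair.

Consider disjoint sequences of distinct sessions $A=(a_i)$, $B=(b_j)$, and possibly $D=(d_h)$. Only pairs taken from two different sequences are considered. We call the sequences *homogeneous* if the following hold.

- All pairs from two given sequences have the same description. This consists of the min-cuts, the value of $w$, the numbered marks with their roles, and the clusters.
- For named vertices $u,u'$, a path $p$ and a cut $L$ with given numbers, the truth of each of
$$u\prec u',\qquad u\leadsto u',\qquad u\in p,\qquad u\in L$$
depends only on the relative order of the indices within each sequence.

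In Setting II we also require the sessions to be *clean*: none of them passes through a named vertex of two others.

By the product Ramsey theorem [5], sufficiently long sequences (clean ones, in Setting II) contain homogeneous subsequences of any prescribed length. One or two further sessions may be included as sequences of length one.

Each argument below involves boundedly many indices. By homogeneity we may take these far from each other and from the ends, so new indices can be inserted wherever needed. Reversing a sequence preserves homogeneity, and every statement holds with the roles of $A,B,D$ permuted.

A *mark $u$ of $A\times B$* is a family of equally numbered marks $u_{ij}$ of the pairs $\{a_i,b_j\}$. For a proper mark these vertices are pairwise distinct, by ownership in Setting I and by cleanness in Setting II. They are therefore strictly monotone in each index.

**Lemma 2.3.** *For homogeneous sequences, the following hold.*

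*(a) Let $b$ be foreign to a cut $L$. Let $u\prec u'$ be proper marks of pairs containing $b$, lying on the same path of $b$. If $u\in L$, then $u'\in L$.*

*(b) Let $v$ be a proper mark of $A\times B$, and let $j'\ne j$. For all $i,i'$, we have $v_{i'j'}\in L_{b_j}(v_{ij})$ if and only if $v_{ij}\prec v_{ij'}$.*

*Proof.* We first derive (b) from (a), using (a) only for two instances of $v$. Order the sequences so that $v_{ij}$ increases in both indices, and put $L=L_{b_j}(v_{ij})$.

If $j'>j$, take $i_0<i,i'$. Then $v_{i_0j}\in L$, hence $v_{i_0j'}\in L$, hence $v_{i'j'}\in L$. If $j'<j$, take $i_1>i,i'$. Then $v_{i'j'}\in L$ would give $v_{i_1j'}\in L$ and then $v_{i_1j}\in L$, which is false.

In Setting II, (a) holds because a foreign session uses no exit edge. So assume Setting I, and suppose that (a) fails on a path $q_j$ of $b_j$.

**Case 1: $u,u'$ are instances of the same mark $v$ of $A\times B$.**

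Order the sequences as above, and let $p_i$ be the path of $a_i$ through $v_{ij}$. We have $v_{i'j}\in L$ and $v_{i''j}\notin L$ with $i'<i''$. By homogeneity, the pair of $L$ contains some $a_i$ with $i'\le i\le i''$.

The path $q_j[v_{i'j},v_{i''j}]$ contains an exit edge of $L$, whose starting point is a named vertex of that pair. Let $i$ vary, keeping the other session of the pair fixed. We obtain vertices $z_i$ and indices $j_0<j_1<\dots<j_6$ such that, for all $i$ and each of these $j$,

$$
z_i\in q_j,\qquad v_{i-1,j}\prec z_i\prec v_{i+1,j}.
$$

For $j\in\{j_1,\dots,j_6\}$ put $L_{ij}=L_{b_j}(v_{ij})$. This cut contains $z_{i'}$ for $i'<i$, and does not contain it for $i'>i$. The path

$$
q_{j_0}[z_{i-1},v_{ij_0}]\circ p_i[v_{ij_0},v_{ij}]
$$

leaves $L_{ij}$ without using the edge on which $q_j$ enters $v_{ij}$. So it contains a second exit edge $f_{ij}$, which lies on a second path $q_j'$ of $b_j$. In particular, both exit edges of $L_{ij}$ lie on paths from $z_{i-1}$ to $z_{i+1}$.

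Fix $i$. Let $s$ be the starting point of $f_{i-2,j_1}$, and let $s'$ be the ending point of $f_{i+2,j_1}$. Then

$$
z_{i-3}\leadsto s\leadsto z_{i-1},\qquad z_{i+1}\leadsto s'\leadsto z_{i+3}.
$$

These paths contain no exit edge of $L_{ij}$. Hence $s\in L_{ij}$ and $s'\notin L_{ij}$ for all six values of $j$.

Create a new session whose source is joined to $z_{i-1}$ and $s$, and whose sink is joined from $z_{i+1}$ and $s'$. The paths $q_{j_1}$ and $q'_{j_1}$ show that its min-cut is two. Each $L_{ij}$, together with the new source, is a minimum cut for it. So the new session and $a_i$ have six forced mergings $v_{ij_1},\dots,v_{ij_6}$, contradicting (2).

This settles Case 1, and with it (b).

**Case 2: $u,u'$ are arbitrary proper marks.**

Let $j$ vary in an interval, keeping all other indices fixed, and write $u_j,u'_j$ for the resulting marks. The starting point $z$ of some exit edge of $L$ lies on $q_j[u_j,u'_j]$ for all these $j$. Order $B$ so that $u'_j$ increases, and put

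$$
L_j^-=L_{b_j}(u_j),\qquad L_j^+=L_{b_j}(u'_j).
$$

Then $z\notin L_j^-$ and $z\in L_j^+$.

If $u_j\prec u_{j'}$, then $u_{j'}\in L_j^-$ by (b). So $q_{j'}[u_{j'},z]$ contains an exit edge of $L_j^-$. The edge entering $u_j$ is too early, so this is the exit edge $f_j$ on the second path $q'_j$ of $b_j$.

If $j'<j$, then $u'_{j'}\notin L_j^+$ by (b). In the same way, $q_{j'}[z,u'_{j'}]$ contains the exit edge $g_j$ of $L_j^+$ on $q'_j$. Note that $f_j$ precedes $g_j$ on $q'_j$.

Take $j_1<j_2<j_3$. The edge $g_{j_3}$ lies on $q_{j_2}$, while $g_{j_2}$ does not. Both lie on $q_{j_1}[z,u'_{j_1}]$.

Suppose $g_{j_2}$ comes first on $q_{j_1}$. Follow $q_{j_2}$ from $z$ through $g_{j_3}$, and then follow $q_{j_1}$ to $u'_{j_1}$. This path starts in $L^+_{j_2}$ and ends outside it. It avoids $g_{j_2}$ and ends earlier than $u'_{j_2}$, so it uses no exit edge, a contradiction.

Suppose instead that $g_{j_3}$ comes first. Choose $j$ with $u_j$ later than both $u_{j_2}$ and $u_{j_3}$. Form a path from four pieces:

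1. go from $u_{j_3}$ to $u_j$ along the path that contains all these marks;
2. follow $q_j$ through $f_{j_2}$;
3. follow $q'_{j_2}$ through $g_{j_2}$;
4. follow $q_{j_1}$ to $u'_{j_1}$.

This path starts in $L^+_{j_3}$, ends outside it, and ends earlier than $u'_{j_3}$. So it must contain $g_{j_3}$. But the first two pieces end no later than $z$, the third is disjoint from $q_{j_2}$, and the fourth comes after $g_{j_3}$. This is again a contradiction. ∎

**Lemma 2.4.** *In Setting I, suppose the pairs $\{a_i,b_j\}$ are tied, with proper marks $v_{ij}\prec v'_{ij}$. Order the sequences so that $v'_{ij}$ increases in both indices.*

*(a) If $i\le i'$, $j\le j'$ and $(i,j)\ne(i',j')$, then every mark of $\{a_i,b_j\}$ reaches, and is earlier than, every mark of $\{a_{i'},b_{j'}\}$.*

*(b) Let $j'<j$. Let $u$ be a named vertex on a path of $b_j$, and $u'$ a named vertex on a path of $b_{j'}$. If $u\leadsto u'$, then $u\prec v_{ij}$ and $v'_{ij'}\prec u'$ for all $i$.*

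*(c) No named vertex lies on paths of three sessions of $B$.*

*Proof.* (a) For $j'>j$ we have $v'_{ij'}\notin L_{a_i}(v'_{ij})$. By Lemma 2.3(a), $v_{ij'}$ is also outside this cut, so it follows $v'_{ij}$ on their common path. The same holds for the other index. The claim now follows from (T).

(b) Suppose $u'\preceq v'_{ij'}$, and take $i'>i$. By (T) and (a),

$$
u\leadsto u'\leadsto v'_{i'j'}\prec v_{i'j}.
$$

This whole path is earlier than the exit edges of $L_{b_j}(v'_{i'j})$. So $u$ lies in that cut, and hence so does $v'_{i'j'}$. This contradicts Lemma 2.3(b).

Suppose $v_{ij}\preceq u$, and take $i'<i-1$. Then $v'_{i'j}\leadsto u\leadsto u'$. This path starts in $L_{b_{j'}}(v'_{i'j'})$ by Lemma 2.3(b), and it is later than both exit edges. So $u'$ lies in the cut. But $u'$ lies on a path of $b_{j'}$ after its exit edge, a contradiction.

(c) If $z$ lay on paths of $b_{j_1},b_{j_2},b_{j_3}$ with $j_1<j_2<j_3$, then (b) would give $v'_{ij_2}\prec z\prec v_{ij_2}$. ∎

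By Lemma 2.4(a), auxiliary marks are also strictly monotone in each index. By Lemma 2.4(c) and homogeneity, a session of a sequence that is tied to another uses no exit edge of a cut to which it is foreign. Consequently **Lemma 2.3(a) holds for auxiliary marks as well**, and we use it in this form.

Let $u,u'$ be marks of $A\times B$ on a common path $p$ of the sessions in $A$. They are *separated* on $p$ if $u_{ij}\prec u'_{ij'}$ for all $j,j'$, or if the reverse holds for all $j,j'$. The definition for paths of $B$ is analogous. By homogeneity, a mark of $A\times B$ and a mark of $A\times D$ on a common path are always separated in the same sense.

Join two marks of $A\times B$ if they lie on a common path on which they are not separated. The resulting connected components are called *blocks*.

**Lemma 2.5.**

*(a) If $a_i,b_j$ are foreign to a cut $L$, then the marks of $\{a_i,b_j\}$ in any one block lie all inside $L$ or all outside it.*

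*(b) Let $u,v$ be marks in one block of $A\times B$ that satisfy (C) for a path $p$, and put $L=L_{a_i}(v_{ij})$. Let $u'$ be a mark of $A\times B$ or $A\times D$ that is separated from $u$ on $p$. Fix its second index $h$ so that the corresponding session is foreign to $L$. Then $u'_{i'h}\notin L$ for some $i'\ne i$.*

*Proof.* (a) Suppose $u,u'$ are not separated on a path of $a_i$, and $u_{ij}\in L$. There is an index $j'$ next to $j$ with $u_{ij}\prec u'_{ij'}$. Then $u'_{ij'}\in L$ by Lemma 2.3(a), and $u'_{ij}\in L$ by homogeneity. Paths of $b_j$ are treated in the same way.

(b) Suppose $u'_{i'h}\in L$ for all $i'\ne i$. If $u'$ precedes $u$ on $p$, then Lemma 2.3(a) and part (a) give $u_{i'j'},v_{i'j'}\in L$ for all $i'\ne i$ and $j'\ne j$. This contradicts Lemma 2.3(b).

If $u$ precedes $u'$, then $u'_{ih}\notin L$ by (C). But $u'_{i'h}\prec u'_{ih}$ for some $i'$, which contradicts Lemma 2.3(a) for the session with index $h$. ∎

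**Lemma 2.6.** *Every cluster is contained in a block.*

*Proof.* In Setting I this follows from (T) and Lemma 2.4(a). In Setting II it suffices to show that the blocks form an admissible partition.

Suppose marks $u\prec u''\prec u'$ lie on a path of $A$, where $u,u'$ are in one block and $u''$ is in another. Then $u''$ is separated from both, so $u_{ij}\prec u'_{ij'}$ for all $j,j'$. Put $L=L_{b_j}(u_{ij})$ and take $i'\ne i$. By Lemma 2.3(b), some $u_{i'j'}$ lies in $L$. Hence every $u'_{i'j''}$ lies in $L$. By Lemma 2.5(a), so does every $u_{i'j''}$ with $j''\ne j$. This contradicts Lemma 2.3(b), so condition 1 holds.

Suppose paths $p$ of $A$ and $q$ of $B$ both meet two blocks $K,K'$, with $K$ first on $q$. Choose $u\in K$ and $u'\in K'$ on $p$. Put $L=L_{a_i}(u_{ij})$ and fix $j'\ne j$. By Lemmas 2.3(b) and 2.5(a), $K$ lies in $L$ at $(i',j')$ for some $i'\ne i$. Following $q_{j'}$, we find that $K'$ lies in $L$ at $(i'',j')$ for every $i''\ne i$. This contradicts Lemma 2.5(b), so condition 2 holds. ∎

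**Lemma 2.7.** *In Setting I, there is an absolute constant $t$ such that $\Gamma$ contains no $K_{t,t,t}$. In Setting II, there is $t=t(c)$ such that $\Gamma$ contains no $K_{t,t,t}$ whose paths belong to $3t$ distinct clean sessions.*

*Proof.* Otherwise we obtain homogeneous sequences $A,B,D$ with paths $p_i,q_j,r_h$ that are pairwise adjacent in $\Gamma$. By Lemma 2.6 there are three blocks:

- $K_1$ of $A\times B$, meeting $p$ and $q$;
- $K_2$ of $B\times D$, meeting $q$ and $r$;
- $K_3$ of $A\times D$, meeting $r$ and $p$.

In each block choose a mark on each of these two paths as in (C). Each of $p,q,r$ then orders two of the blocks. A tournament on three vertices has a directed path of length two. So, after relabeling, $K_1$ precedes $K_2$ on $q$, and $K_2$ precedes $K_3$ on $r$.

Let $L=L_{a_i}(v_{ij})$ be the cut given by (C) for $K_1$ and $p$. Fix $j'\ne j$ and $h$. By Lemmas 2.3(b) and 2.5(a), $K_1$ lies in $L$ at $(i',j')$ for some $i'\ne i$. Following $q_{j'}$, we see that $K_2$ lies in $L$ at $(j',h)$. Following $r_h$, we see that $K_3$ lies in $L$ at $(i'',h)$ for every $i''\ne i$. This contradicts Lemma 2.5(b). ∎

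## 3. Exact Values

**Theorem 3.1.** *For all sufficiently large $k$,*

$$
\mathcal M(\underbrace{2,2,\dots,2}_{k})=5\left\lfloor\frac{k^2}{4}\right\rfloor .
$$

We use the stability method of Simonovits [9], which requires control of individual sessions. In the next two lemmas we are in Setting I. The sequences $A,B$ are tied and ordered as in Lemma 2.4, and they are homogeneous together with the additional sessions $x,y$.

**Lemma 3.2.** *No path of $x$ contains both a mark of $\{x,a_i\}$ and a mark of $\{x,b_j\}$.*

*Proof.* Suppose a path $p$ contains such marks $u_i$ and $u'_j$, chosen as in (C). By Lemma 2.4(c), the $u_i$ are distinct, and so are the $u'_j$. By symmetry, assume $u_i\prec u'_j$ for all $i,j$.

By homogeneity, $u'_j$ is earlier than all the $v_{ij}$ or later than all of them. In the first case $u_i\leadsto u'_j\leadsto v'_{i'j}$ for $i'<i$. This contradicts Lemma 2.4(b), applied to $A$. So $u'_j$ is later.

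If $u_i$ were later than all the $v_{ij}$, then $v_{ij'}\leadsto u_i\leadsto u'_j$ for $j'>j$, again contradicting Lemma 2.4(b). So $u_i$ is earlier.

Let $L$ be the cut of $x$ that (C) provides for $u_i$, and choose $i'$ with $u_{i'}\prec u_i$. Then $u_{i'}\in L$ and $u'_j\notin L$. By (T) and Lemma 2.4(a), there is a path

$$
u_{i'}\leadsto v'_{i',j-1}\leadsto v_{i'j}\leadsto u'_j
$$

that uses only edges of $a_{i'}$, $b_{j-1}$ and $b_j$. So one of these sessions uses an exit edge of $L$. By homogeneity, three sessions of the same sequence use that edge, contradicting Lemma 2.4(c). ∎

**Lemma 3.3.** *If $w(x,b_j)=w(y,b_j)=5$ for all $j$, then $w(x,y)=0$.*

*Proof.* A pair that owns five mergings is tied. Let $\sigma_j\prec\sigma'_j$ and $\tau_j\prec\tau'_j$ be the proper marks of $\{x,b_j\}$ and $\{y,b_j\}$. Put $X_j=L_x(\sigma'_j)$ and $Y_j=L_y(\tau'_j)$. By Lemma 2.4(c) and homogeneity,

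$$
\text{no path of }b_{j'}\text{ leaves }X_j\text{ or }Y_j\text{ when }j'\ne j. \tag{3}
$$

The marks $\sigma'_j$ increase with $j$, since otherwise Lemma 2.4(b) would give $v'_{ij}\prec\sigma'_j\prec v_{ij}$. For $j'>j$ we have $\sigma'_{j'}\notin X_j$, so $\sigma_{j'}\notin X_j$ by (3). Hence

$$
\cdots\leadsto\sigma_j\leadsto\sigma'_j\leadsto\sigma_{j+1}\leadsto\sigma'_{j+1}\leadsto\cdots,
$$

and likewise for $\tau$.

**Case 1: some $\sigma_j$ reaches some $\tau_{j'}$, and some $\tau_j$ reaches some $\sigma_{j'}$.**

By homogeneity, $\sigma'_j\leadsto\tau_{j'}$ and $\tau'_j\leadsto\sigma_{j'}$ whenever $j<j'$. The exit edges of $X_{j-1}$ therefore lie on paths from $\tau'_{j-2}$ to $\tau_j$, so their endpoints are in $Y_j$. The exit edges of $X_{j+1}$ lie on paths from $\tau'_j$ to $\tau_{j+2}$, so their endpoints are outside $Y_j$.

In any group of Menger's paths for $x$, each path uses an exit edge of $X_{j-1}$ and later one of $X_{j+1}$. So both paths leave $Y_j$, and both exit edges of $Y_j$ are essential for $x$. Thus $\tau'_j$ is a forced merging of $x$ and $b_j$, in addition to the five they own. This contradicts (2).

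**Case 2: Case 1 does not hold.**

By symmetry, assume that no $\tau_j$ reaches any $\sigma_{j'}$. The path of $b_j$ through $\sigma_j$ contains a mark $m_j$ of $\{y,b_j\}$. Since $\tau_j\leadsto m_j$, this mark comes after $\sigma_j$.

Suppose $w(x,y)>0$, and let $z$ be a mark of $\{x,y\}$. By homogeneity and (T), either $z$ reaches every $\sigma_j$, or every $\sigma_j$ reaches $z$. The same holds for $\tau$. The possibility $\tau\leadsto z\leadsto\sigma$ is excluded, which leaves three subcases.

*Case 2.1: $z\leadsto\sigma$ and $z\leadsto\tau$.* Here $z\in Y_j$. A path from $z$ to $\sigma_{j+1}$ uses no exit edge of $Y_j$, since otherwise $\tau_j\leadsto\sigma_{j+1}$. So $\sigma_{j+1}\in Y_j$, and (3) gives $m_{j+1}\in Y_j$. But $m_{j+1}$ lies on a path of $y$ after its exit edge, a contradiction.

*Case 2.2: $\sigma\leadsto z$ and $\tau\leadsto z$.* We have $\sigma_{j-1}\in X_j$, so $m_{j-1}\in X_j$ by (3). A path from $m_{j-1}$ to $z$ uses no exit edge of $X_j$, since otherwise $\tau_{j-1}\leadsto\sigma_{j+1}$. So $z\in X_j$. But $z$ lies on a path of $x$ after its exit edge, a contradiction.

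*Case 2.3: $\sigma\leadsto z\leadsto\tau$.* Lemma 2.4(b) gives $\sigma_j\prec v_{ij}$ and $v'_{ij}\prec\tau_j$. So a path $\sigma_j\leadsto z\leadsto\tau_j$ uses an exit edge of $L_{b_j}(v'_{ij})$. By (T), either $v_{ij}\leadsto z\leadsto\tau_{j-1}$ or $\sigma_{j+1}\leadsto z\leadsto v'_{ij}$. Both contradict Lemma 2.4(b). ∎

*Proof of Theorem 3.1.* The "$\ge$" direction follows from (1).

For the "$\le$" direction, suppose that for arbitrarily large $k$ some trimmed graph has $\sum w(a,b)>5\lfloor k^2/4\rfloor$. Call $\sum_b w(x,b)$ the *degree* of $x$. While $k'$ sessions remain and one has degree less than $5\lfloor k'/2\rfloor$ among them, discard it, leaving the graph itself unchanged. Each step raises the excess of the total over $5\lfloor k'^2/4\rfloor$ by at least one. So the process stops with $5\binom{k'}2>k-k'$, and $k'$ tends to infinity with $k$. We may therefore assume that all degrees are at least $5\lfloor k/2\rfloor$.

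By Lemma 2.7, both $\Gamma$ and $T$ are $K_{t,t,t}$-free. So $e(\Gamma)\le k^2+o(k^2)$, and Lemma 2.2 gives $e(T)\ge k^2/4-o(k^2)$. By stability, the sessions split into sides $V_1,V_2$ of size $k/2+o(k)$, with all but $o(k^2)$ of the pairs across tied.

Put $\delta=1/100$. For large $k$, any subsets of $V_1$ and $V_2$ of size at least $\delta k$ contain a large complete bipartite subgraph of $T$. They therefore contain sequences $A,B$ to which Lemmas 3.2 and 3.3 apply.

Say that a path of $x$ *sees* $b$ if it contains a mark of $\{x,b\}$. By Lemma 3.2, each path has a side in which it sees fewer than $\delta k$ sessions. Choose one such side for each path.

Suppose the two paths of $x$ have different sides. Then all but $2\delta k$ sessions $b$ are seen by at most one path of $x$. For these, $\{x,b\}$ is untied and $w(x,b)\le2$. The degree of $x$ is then at most $2k+10\delta k$, which is too small.

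So both paths have the same side, which we call the *type* of $x$. That side contributes at most $10\delta k$ to the degree of $x$. Hence $w(x,b)=5$ for all but $10\delta k+o(k)$ sessions $b$ of the opposite side.

If $x,y$ have the same type, then $w(x,b)=w(y,b)=5$ for more than $\delta k$ sessions $b$ of the opposite side. Lemma 3.3 gives $w(x,y)=0$. Thus only pairs of different types own mergings, and $\sum w(a,b)\le5\lfloor k^2/4\rfloor$, a contradiction. ∎

**Remark 3.4.** The value $\mathcal M(2,2,2)=11$ reported in [10] shows that the formula does not hold for all $k$. Our threshold for $k$ comes from Ramsey's theorem, and we have not estimated it.

## 4. Bounds

### 4.1 Min-cuts at most two

**Theorem 4.1.** *As $k_1+k_2\to\infty$,*

$$
\mathcal M(1^{[k_1]},2^{[k_2]})=\frac{k_1^2}{4}+k_1k_2+\frac{5k_2^2}{4}+o\big((k_1+k_2)^2\big).
$$

*Proof.* For the lower bound, split the sessions of each kind evenly and apply (1).

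For the upper bound, $\Gamma$ has $k_1+2k_2$ vertices, and only the $k_2$ sessions of min-cut two can be tied. Both $\Gamma$ and $T$ are $K_{t,t,t}$-free by Lemma 2.7. By Lemma 2.2, the number of mergings is at most $(k_1+2k_2)^2/4+k_2^2/4+o((k_1+k_2)^2)$. ∎

### 4.2 Arbitrary bounded min-cuts

**Theorem 4.2.** *For every $c$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let $G$ be non-reroutable, with min-cuts $c_1,\dots,c_l\le c$, and put $C=c_1+\dots+c_l$. If every edge lies on at most $\eta C$ Menger's paths, then*

$$
M(G)\le\left(\frac{\rho_c}{4}+\varepsilon\right)C^2 .
$$

*For infinitely many $C$, there is a non-reroutable graph with min-cuts at most $c$, at most two paths on each edge, and exactly $\rho_cC^2/4$ mergings.*

*Proof.* By Lemma 2.1 we may work in Setting II. The hypothesis forces $C\ge1/\eta$, so $C$ is large when $\eta$ is small.

If the bound fails, Lemma 2.2 gives $e(\Gamma)>(1/4+\varepsilon/\rho_c)C^2$. Then $\Gamma$ contains at least $\gamma C^{3t}$ copies of $K_{t,t,t}$, where $t$ is from Lemma 2.7 and $\gamma>0$ depends only on $c$ and $\varepsilon$.

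Each pair has boundedly many named vertices, and each of these lies on at most $\eta C$ sessions. So only $O_c(\eta C^{3t})$ copies repeat a session or fail to be clean. For small $\eta$ a clean copy remains, contradicting Lemma 2.7.

For the second statement we use the grid construction behind the lower bound in (1). Choose $m,n\le c$ attaining $\rho_c$. By Lemma 2.1 and (2), there is a trimmed graph $F$ with two sessions $a,b$, of min-cuts $m,n$, and with exactly $\mathcal M(m,n)$ mergings.

The graph $F$ is non-reroutable. Indeed, every edge off the paths of $b$ is essential for $a$. So the difference of two groups for $a$ is a circulation supported on the inner parts of the paths of $b$. These are disjoint paths, so the circulation vanishes. The same argument applies to $b$.

Arrange copies of $F$ in an array with $ns$ rows and $ms$ columns. Concatenate the $a$-paths along each row into one session, and the $b$-paths along each column into one session. No directed path decreases the row index or the column index. So each session is confined to its own row or column, and the graph is non-reroutable. It has $C=2mns$ paths and $mns^2\mathcal M(m,n)=\rho_cC^2/4$ mergings. ∎

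**Remark 4.3.** The known values give $\rho_1=1$, $\rho_2=5/4$ and $\rho_3=13/9$. Thus, among non-reroutable graphs with $k$ sessions of min-cut three and $o(k)$ paths on each edge, the largest number of mergings is $(13/4+o(1))k^2$.

**Example 4.4.** Lemma 2.7 fails without cleanness once min-cut three is allowed. Take paths $p_i,q_j,r_h$ with $1\le i,j,h\le t$. Let them merge in three successive grids: $p$ with $q$, then $q$ with $r$, then $r$ with $p$. In each grid, every path meets the other family in increasing order of index.

Between the first two grids, run the $q_j$ along one common path containing the pairwise nonadjacent edges

$$
f_t,\dots,f_1,\ e,\ g_t,\dots,g_1
$$

in this order. The path $q_j$ joins strictly between $f_j$ and the next listed edge. It leaves strictly between $g_j$ and the preceding listed edge.

Each $r_h$ is a session by itself. The session of $p_i$ has a second path, going from its source directly through $e$ to its sink. The session of $q_j$ has two such extra paths, through $f_j$ and through $g_j$.

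The extra paths belong to every group of their sessions. With $e$ occupied, $p_i$ has only one route. With $f_j$ and $g_j$ occupied, $q_j$ can neither leave the first grid at a larger index nor enter the second at a smaller one. So the graph is non-reroutable, although the $3t$ paths merge in the pattern $K_{t,t,t}$.

### 4.3 Bounds on $\mathcal M(1,\dots,1,n)$

**Theorem 4.5.** *For all $k\ge n\ge1$,*

$$
\left\lfloor\frac{(k+n)^2}{4}\right\rfloor\ \le\ \mathcal M(1^{[k]},n)\ \le\ \frac{k^2}{4}+\frac{nk}{2}+7n^2 .
$$

*Proof.* For the lower bound, apply (1) with the large session and $\lfloor(k-n)/2\rfloor$ unit sessions on one side.

For the upper bound, take a trimmed graph with unit paths $\beta_1,\dots,\beta_k$ and a group $\psi_1,\dots,\psi_n$. In this proof, two paths *meet* at a vertex on both that is owned by their sessions. If a unit path $\beta$ meets a path $\pi$ at $v$, then no path from an earlier vertex of $\beta$ can enter $v$ along $\pi$. This has three consequences.

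1. A unit path meets any other path at most once.
2. If three paths from different sessions meet pairwise, the one containing the first and last meeting points is not a unit path.
3. Two unit paths that share a vertex cannot afterwards both meet the same path.

In particular, the graph $H$ of meetings among unit paths is simple and triangle-free.

We bound the total of $w$ by induction on the number $k$ of unit sessions retained. For $k\le14n$, the total is at most $k^2/4+nk$, which suffices. Let $k>14n$. If some unit path has at most $(k+n-1)/2$ meetings, discard it and apply the induction hypothesis.

Otherwise $H$ has minimum degree at least $(k-n)/2>2k/5$, so it is bipartite. Each side has at most $(k+n)/2$ vertices, and each vertex misses at most $n$ vertices of the opposite side.

We claim that each $\psi_i$ meets at most $6n$ paths of one of the two sides. Suppose not, and put $s=3n+1$. Scan $\psi_i$ until $s$ paths of one side have appeared. This gives sets $U,U'$ of size $s$, in opposite sides, such that $\psi_i$ meets all of $U$ before all of $U'$. There are at least $s(s-n)>2ns$ edges of $H$ between them.

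Let $L$ be the cut of the large session at the first meeting of $\psi_i$ with $U'$. By consequence 2, each edge $\beta\beta'$ with $\beta\in U$ and $\beta'\in U'$ gives a detour that leaves $\psi_i$ along $\beta$ and returns along $\beta'$. This detour contains one of the $n$ exit edges of $L$.

Fix an exit edge. By consequence 3, it lies on the returning part of a detour for at most one $\beta'$. Also, for each $\beta'$, it lies on the leaving part for at most one $\beta$. So it serves at most $2s$ detours. There are therefore at most $2ns$ detours, a contradiction. This proves the claim.

The total is thus at most

$$
\frac{k^2}{4}+n\left(\frac{k+n}{2}+6n\right)\le\frac{k^2}{4}+\frac{nk}{2}+7n^2 .\qquad ∎
$$
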